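# Linear Degree Bounds for Sum-of-Squares Relaxations of the Full Block S-Procedure with Two Real Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Scherer and Hol combined the full block S-procedure with matrix sum-of-squares to obtain asymptotically exact relaxations of robust LMI problems. We ask at which degree these relaxations first give a finite bound. For two real parameters on a disc, and a well-posed linear fractional representation of size $N$, every even degree $d\ge N$ suffices, whatever the data. On a fixed polygon the bound is again linear in $N$. Conversely, for every even $d\ge2$ we construct a representation of size $2d+2$ that is well-posed on the whole plane and whose relaxation of degree $d$ is infeasible. Finally, with two or more repeated real parameters, every size-independent LMI description of full block multipliers fails on some representation that is well-posed everywhere.

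## 1 Introduction

Sum-of-squares (sos) matrices turn robustness questions into semi-definite programs. Let $G=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}$, and let $\mathcal C_d$ be the cone of all matrices

$$S_0(x)+S_1(x)g_1(x)+\dots+S_m(x)g_m(x)$$

in which the $S_j$ are sos and every term has degree at most $d$. Scherer and Hol [18] study the problem

$$t_{\rm opt}=\inf_y\sup_{x\in G}\|L(x,y)\|,\qquad L(x,y)=D(y)+C(y)\Delta(x)(I-A\Delta(x))^{-1}B, \tag{1}$$

where $\Delta$ is linear and $C,D$ are affine. The *size* of this linear fractional representation (LFR) is the size $N$ of the square matrix $I-A\Delta(x)$. The LFR is *well-posed* on a set if this matrix is nonsingular there. The second relaxation in [18, Section 4] minimizes $\gamma>0$ over $y$ and over symmetric multipliers $P$ with

$$F_P(x):=\begin{pmatrix}\Delta(x)\\ I\end{pmatrix}^TP\begin{pmatrix}\Delta(x)\\ I\end{pmatrix}\in\mathcal C_d, \tag{2}$$

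$$\begin{pmatrix}I&0\\A&B\end{pmatrix}^TP\begin{pmatrix}I&0\\A&B\end{pmatrix}+\begin{pmatrix}0&I\\C(y)&D(y)\end{pmatrix}^T\begin{pmatrix}-\gamma I&0\\0&I/\gamma\end{pmatrix}\begin{pmatrix}0&I\\C(y)&D(y)\end{pmatrix}\prec0. \tag{3}$$

For a well-posed LFR on a ball or a polytope, the optimal values converge to $t_{\rm opt}$ as $d\to\infty$.

These values equal $+\infty$ until $d$ is large enough to certify well-posedness. Since $F_P$ is quadratic however complicated $L$ is, one might hope that a degree independent of the data achieves this. For one parameter this is true, because $(D,G)$-scalings are lossless. For two real parameters these scalings are not lossless [13], which leaves open what higher degrees can do.

We answer this for two parameters, up to a factor of about two on the disc.

- On the disc, (2)–(3) is feasible for every well-posed LFR if $d\ge N$ is even. On a polygon with $m$ edges, any odd $d\ge\max\{3,(m-1)(N-1)\}$ suffices.
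- For $N=2d+2$ the relaxation of even degree $d$ can be infeasible although the LFR is well-posed on all of $\mathbb R^2$. Its conservatism, measured by dilation of $G$, is then infinite.
- Infinite conservatism occurs, for a suitable $N$, with every multiplier class that is described by one block LMI whose form does not depend on $N$.

The upper bounds concern feasibility. We do not claim that the optimal value at these degrees is $t_{\rm opt}$. They do, however, give an exact LMI test for the worst-case norm when $y$ is fixed.

General degree bounds for sos representations depend on a positivity margin [10, 19] or on conditioning parameters [11]. They deteriorate as a pole of $L$ approaches $G$. Data-independent bounds are known for affine LMIs on the cube [4] and for stability tests in which one of two variables is a frequency [5, 20]. The closest result is the degree bound for scalar sos multipliers on projective curves in [2]. We need matrix certificates on curves that may be reducible or non-reduced, and on polygons we may not use products of the constraints. On the negative side, the real structured singular value is NP-hard to approximate when the number of parameters grows [6]. Our obstructions are unconditional and need only two parameters.

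Section 2 contains the upper bounds and Section 3 the counterexamples, both phrased for matrix pencils. Section 4 draws the consequences for robust LMI problems.

**Notation.** A *pencil* is a square real matrix with affine entries. A polynomial matrix is sos if it equals $T^TT$ for a polynomial matrix $T$. We write $\mathrm{He}(X)=X+X^*$, where variables are treated as real, and $a_\pm=\max\{\pm a,0\}$. The all-ones vector is $\mathbf 1$.

## 2 SOS certificates of nonsingularity with degree bounds

A pencil $E$ is nonsingular on $G$ if

$$\tau E^TE-I\in\mathcal C_d\quad\text{for some }\tau>0. \tag{4}$$

In two variables the converse holds with an a priori degree.

**Theorem 1** *Let $n=2$, and let the pencil $E$ of size $N$ be nonsingular on $G$. Then (4) holds in each of the following cases.*

*(a) $G$ is the disc described by $g_1=1-\|x\|^2$, and $d\ge N$ is even.*

*(b) $G$ is a compact polygon with nonempty interior, described by $m$ non-constant affine functions, and $d\ge\max\{3,(m-1)(N-1)\}$ is odd.*

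We represent a separating functional on finitely many points of the curve $\det E=0$ and then compare dimensions with signatures. This idea is taken from [1, 2] and has its roots in Hilbert's work [9]. To apply it to arbitrary pencils, we remove irreducible pieces one at a time, without increasing the degree.

Put $c=2$, $\kappa=1$ in case (a), and $c=1$, $\kappa=m-1$ in case (b). Write $d=2k+c$. In both cases

$$2k+2>\kappa(N-1). \tag{5}$$

Homogenize $E$ to a matrix of linear forms in three variables, and each $g_j$ to a form of degree $c$. A nonzero real vector at which all $g_j$ are non-negative is a multiple of $(1,x)$ with $x\in G$. This gives the following sign property.

**(S)** At every nonzero real zero of $\det E$, the form $g_1$ is negative in case (a), and two of the $g_j$ have strictly opposite signs in case (b).

Choose real linear coordinates $(s,t,z)$ in which the coefficient $E_z$ of $z$ is invertible. Then $E=E_z(zI-\Phi(s,t))$. Modulo left multiples of $E$, the variable $z$ acts on row vectors $u(s,t)$ by $u\mapsto u\Phi$.

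We keep track of degrees by vector bundles on the projective line over $\mathbb R$ with coordinates $(s,t)$. Every such bundle splits as $V=\bigoplus_i\mathcal O(e_i)$, see [8]. We call the $e_i$ its *indices* and their mean $\mu(V)$ its *slope*. The space $H_j(V)=H^0(V(j))$ consists of the row vectors whose $i$-th entry is a form of degree $e_i+j$, so its dimension is $\sum_i(e_i+j+1)_+$. We use two standard facts:

- The smallest index of a quotient bundle of $V$ is at least that of $V$.
- Global sections of a quotient lift if the kernel has non-negative indices.

A *pair* is a bundle $V$ with a map $z:V\to V(1)$. Then $\bigoplus_jH_j(V)$ is a graded $\mathbb R[s,t,z]$-module. A pair is *irreducible* if its generic fibre has no proper nonzero $z$-invariant subspace. Our pencil defines the pair $\mathcal O(k)^N$, on which $\det E$ acts as zero by the Cayley–Hamilton theorem.

**Lemma 2** *(i) Consecutive indices of an irreducible pair differ by at most one.*

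*(ii) Every pair $V$ of rank $r\geq1$ has an irreducible invariant subbundle $U$, of some rank $a\geq1$, with*

$$\mu(U)-a/2\ \ge\ \mu(V)-r/2. \tag{6}$$

**Proof.** (i) Order the indices decreasingly. If $e_i\ge e_{i+1}+2$, the first $i$ summands form an invariant subbundle, since there are no nonzero forms of negative degree.

(ii) Suppose $V$ is reducible. By induction it suffices to find an invariant subsheaf of smaller positive rank that satisfies (6), because saturation preserves invariance and does not decrease the slope. The characteristic polynomial of $z$ is a form in $(s,t,z)$ that is monic in $z$. Let $f$ be an irreducible factor, of degree $b$. The kernel $K$ of $f:V\to V(b)$ is invariant and has rank $\rho\ge b$.

Let $\rho<r$. If $K$ violates (6), then $\mu(K)<\mu(V)-(r-\rho)/2$, and hence $\mu(V/K)>\mu(V)+\rho/2$. The map $f$ embeds $(V/K)(-b)$ into $V$ as an invariant subsheaf. It has rank $r-\rho$ and slope greater than $\mu(V)-\rho/2$, so it satisfies (6).

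Let $\rho=r$. The generic fibre is then a vector space over a field extension of degree $b$, so reducibility gives $r\ge2b$. Take a summand $\mathcal O(e)$ with $e\ge\mu(V)$. Applying $1,z,\dots,z^{b-1}$ to it gives an invariant subsheaf $\mathcal O(e)\oplus\dots\oplus\mathcal O(e-b+1)$. Its slope is at least $\mu(V)-(b-1)/2\ge\mu(V)-(r-b)/2$. ■

For a pair $V$ define

$$\partial:\ \textstyle\bigwedge^2V(c-1)\to \mathrm{Sym}^2V(c),\qquad \partial(u\wedge w)=zu\cdot w-u\cdot zw,$$

where the twists are applied after forming the powers. We call a linear functional $\ell$ on $H^0(\mathrm{Sym}^2V(c))$ *admissible* if

- it vanishes on the images under $\partial$ of all global sections,
- $\ell(g_ju\cdot u)\ge0$ for all $j$ and all $u\in H_0(V)$, and
- in case (a), also $\ell(u\cdot u)\ge0$ for all $u\in H_1(V)$.

The first condition makes the forms $\ell(g_ju\cdot w)$ symmetric. Admissibility is inherited by invariant subbundles.

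**Lemma 3** *Let $U$ be an irreducible pair of rank $a$ on which $\det E$ acts as zero, and let $\mu(U)+1>\kappa(a-1)/2$. Then the indices of $U$ are non-negative, and every admissible functional for $U$ is zero.*

**Proof.** By Lemma 2(i), every index $e_i$ is at least $\mu(U)-(a-1)/2>-1$. Thus

$$\chi:=\dim H_0(U)=a(\mu(U)+1)>\kappa\,a(a-1)/2. \tag{7}$$

*Step 1: a finite representation.* Let $\ell$ be admissible. Since $\dim H_c(U)>\dim H_0(U)$, there is a nonzero $u_0\in H_c(U)$ with $\ell(u_0\cdot w)=0$ for all $w\in H_0(U)$. Consider

$$\textstyle\bigwedge^2U(c-1)\oplus U\to \mathrm{Sym}^2U(c),\qquad (\omega,w)\mapsto\partial\omega+u_0\cdot w. \tag{8}$$

By irreducibility the vectors $z^iu_0$ span the generic fibre. Also $z^iu_0\cdot w\equiv u_0\cdot z^iw$ modulo the image of $\partial$. So (8) is generically surjective. Both sides have rank $a(a+1)/2$, and therefore (8) is injective and its cokernel has finite support. Since $\ell$ vanishes on the images of global sections, left exactness of $H^0$ shows that $\ell$ is induced by a functional on the sections of this cokernel.

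Change the coordinates $(s,t)$ so that $s\ne0$ on that support, and set $s=1$. Then $U$ becomes the $\mathbb R[t,z]$-module $M=\mathbb R[t]^a$. The functional defines a symmetric bilinear form $\langle\cdot,\cdot\rangle$ on $M$ with the following properties: $t$ and $z$ are self-adjoint, $u_0$ lies in the radical, and $\langle u,w\rangle=\ell(u\cdot w)$ for $u\in H_i(U)$, $w\in H_{c-i}(U)$.

The radical is a submodule containing $u_0$. Hence the quotient $Q$ of $M$ by the radical has finite real dimension $\lambda$. We assume $\lambda>0$ and derive a contradiction. Let $W_j$ be the image of $H_j(U)$ in $Q$.

*Step 2: signatures.* The module $Q$ is supported at finitely many zeros of $\det E$. In case (a), add a small positive multiple of $s^2$ to $g_1$. In case (b), add to each $g_j$ a small positive multiple of a generic positive combination of $g_1,\dots,g_m$. This preserves admissibility and (S) on the support, and it makes all $g_j$ invertible on $Q$.

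Split $Q$ into its primary components, which are mutually orthogonal. At a non-real point, $-1$ is a square in the local algebra. Every form $\langle g\,\cdot,\cdot\rangle$ with invertible $g$ is then isometric to its negative, and its positive index is half the dimension of the component. At a real point, $g$ or $-g$ is a square, so this form is isometric to $\pm\langle\cdot,\cdot\rangle$ according to the sign of $g$.

Now use (S). In case (a), the positive indices of the two forms with $g=1$ and $g=g_1$ add up to $\lambda$. In case (b), the positive indices of the $m$ forms with $g=g_j$ add up to at most $(m-1)\lambda$. A subspace on which a nondegenerate form is non-negative has dimension at most the positive index. Thus

$$\text{(a)}\ \ \dim W_0+\dim W_1\le\lambda,\qquad\qquad\text{(b)}\ \ m\dim W_0\le(m-1)\lambda. \tag{9}$$

*Step 3: dimensions.* Regard $Q$ as a sheaf with finite support, and let $U'$ be the kernel of $U\to Q$. This is an irreducible pair of rank $a$. Write its indices as $f_i-1$. Comparing degrees and dimensions gives

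$$\lambda=\chi-\sum_if_i,\qquad \lambda-\dim W_j=\sum_i(f_i+j)_-\quad(j=0,1).$$

So (9) reads

$$\text{(a)}\ \ \lambda\le\sum_i\big[(f_i)_-+(f_i+1)_-\big],\qquad\qquad\text{(b)}\ \ \lambda\le m\sum_i(f_i)_-. \tag{10}$$

Since $\lambda>0$, some $f_i$ is at most $-1$. Since $u_0\in H_c(U')$, some $f_i$ is at least $1-c$. By Lemma 2(i) the value $1-c$ occurs among the $f_i$, and

$$\sum_i|f_i+c-1|\le0+1+\dots+(a-1)=a(a-1)/2.$$

Adding $\sum_if_i$ to both sides of (10) gives $\chi\le\kappa\sum_i|f_i+c-1|$ in both cases. This contradicts (7). Hence $Q=0$ and $\ell=0$. ■

**Lemma 4** *Let $V$ be a pair of rank at most $N$, with all indices at least $k$, on which $\det E$ acts as zero. Then every admissible functional $\ell$ for $V$ is zero.*

**Proof.** We use induction on the rank, rank zero being trivial. Take $U$ from Lemma 2(ii). By (5),

$$\mu(U)+1\ \ge\ k+1-\frac{N-a}2\ >\ \frac{\kappa(N-1)-(N-a)}2\ \ge\ \frac{\kappa(a-1)}2 .$$

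By Lemma 3, $U$ has non-negative indices and $\ell$ vanishes on $H^0(\mathrm{Sym}^2U(c))$. The Cauchy–Schwarz inequality then gives

$$\ell(hu\cdot w)=0\quad\text{for } u\in H_0(U),\ w\in H_0(V)\text{ and all forms }h(s,t)\text{ of degree }c. \tag{11}$$

In case (a) we apply it on $H_1(V)$, after splitting each monomial of $h$ into two linear factors. In case (b) we apply it to the forms $\ell(g_ju\cdot w)$ and use that the $g_j$ span all linear forms.

Put $T=V/U$. The kernel of $\mathrm{Sym}^2V\to\mathrm{Sym}^2T$ is $(U\otimes V)/\bigwedge^2U$. After twisting by $c$, its sections lift to $(U\otimes V)(c)$, so they are spanned by the products in (11). The kernels of $V\to T$, of $\mathrm{Sym}^2V\to\mathrm{Sym}^2T$ and of $\bigwedge^2V\to\bigwedge^2T$ have non-negative indices. Thus all sections that occur in the definition of admissibility lift from $T$ to $V$.

It follows that $\ell$ is induced by an admissible functional for $T$. The indices of $T$ are at least $k$, so this functional is zero by induction. ■

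**Proof of Theorem 1.** We first show that

$$-I-\mathrm{He}(YE)\in\mathcal C_d\quad\text{for some }Y\text{ with }\deg Y\le d-1. \tag{12}$$

Otherwise there is a nonzero functional $\Lambda$ on the symmetric polynomial matrices of degree at most $d$ that is non-negative on $\mathcal C_d$ and vanishes on all such $\mathrm{He}(YE)$. Homogenize, and identify $u\cdot w$ with $\frac12\mathrm{He}(u^Tw)$. The restriction $\ell$ of $\Lambda$ to matrices in $(s,t)$ is a functional on $H^0(\mathrm{Sym}^2V(c))$ for $V=\mathcal O(k)^N$. Since $zu-u\Phi$ is a left multiple of $E$, the functional $\ell$ determines $\Lambda$ and is admissible. This contradicts Lemma 4.

We return to affine variables. Let $d'\equiv c$ mod $2$. Let $g=1$ or, in case (b), $g=g_j$. We claim that

$$\deg(gR^TR)\le d'\quad\Longrightarrow\quad \beta I-gR^TR\in\mathcal C_{d'}\ \text{ for large }\beta. \tag{13}$$

For some $r$, the polynomial $r^2-\|x\|^2$ lies in $\mathcal C_2$ in case (a), and in $\mathcal C_3$ in case (b) by [18, Theorem 1]. Telescoping gives $r^{2|\alpha|}-x^{2\alpha}\in\mathcal C_{d'}$ for $2|\alpha|\le d'$. Moreover $\beta\sum_{|\alpha|\le\deg R}x^{2\alpha}I-R^TR$ is sos for large $\beta$. This proves (13) for $g=1$. For $g=g_j$ we also use that, by Farkas' lemma, $\beta-g_j$ is a non-negative combination of $1,g_1,\dots,g_m$ for large $\beta$.

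Write $Y=\sum gR^TR'$ with $\deg(gR^TR)\le d$ and $\deg(gR'^TR')\le d-2$ in every term. Here we take $g=1$ in case (a) and $g\in\{g_1,\dots,g_m\}$ in case (b). Expanding

$$\sum g\,(\varepsilon R+\varepsilon^{-1}R'E)^T(\varepsilon R+\varepsilon^{-1}R'E)\in\mathcal C_d$$

and using (13), we find $\beta$ such that $\varepsilon^2\beta I+\mathrm{He}(YE)+\varepsilon^{-2}\beta E^TE\in\mathcal C_d$ for all $\varepsilon>0$. Adding (12) and choosing $\varepsilon^2\beta<1$ gives (4). ■

## 3 Nonsingular pencils without certificates

The linear growth in Theorem 1 is necessary, even for pencils that are nonsingular everywhere.

**Theorem 5** *Let $n\ge2$, and let the polynomials $g_1,\dots,g_m$ be positive at a common point. For every even $d\ge2$ there is a pencil $E$ of size $2d+2$, with $E(0)=I$ and nonsingular on $\mathbb R^n$, for which (4) fails.*

No other fixed semi-algebraic basis works for all sizes either.

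**Theorem 6** *Let $n\ge2$, and let $\mathcal F$ be a finite-dimensional space of semi-algebraic functions on a nonempty open semi-algebraic set $\Omega\subset\mathbb R^n$. There is a pencil $E$, with $E(0)=I$ and nonsingular on $\mathbb R^n$, such that*

$$\tau E^TE-I=T^TT\ \text{ on }\Omega \tag{14}$$

*holds for no $\tau$ and no matrix $T$ with entries in $\mathcal F$.*

Both proofs use a family of nilpotent matrices that cannot be triangularized simultaneously. Such families are classical, see [14]. We need one whose left kernel has high degree.

**Lemma 7** *For every $k\ge1$ there are a complex matrix $\Phi(t)$ of size $2k+1$, affine in $t$, and a real-valued, real-linear functional $\Lambda$ on the complex polynomial matrices in $(t,z)$ of this size and of degree at most $2k$, such that*

*(i) $\det(zI-\Phi(t))=(z-i\varepsilon)^{2k+1}$ for some $\varepsilon>0$;*

*(ii) $\Lambda(X(zI-\Phi))=\Lambda((zI-\Phi)^*X)=0$ whenever $\deg X<2k$;*

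*(iii) $\Lambda(u^*u)>0$ for every nonzero row $u(t)$ of degree at most $k$.*

**Proof.** Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in an auxiliary variable $\omega$, with its monomial basis. On $\mathcal P_k\oplus\mathcal P_{k-1}$ define

$$\mathcal N(t)(f,g)=\big((\omega-t)g,\ (\omega-t)f'-kf\big).$$

This map sends $(0,(\omega-t)^j)$ to $((\omega-t)^{j+1},0)$, and $((\omega-t)^j,0)$ to $(0,(j-k)(\omega-t)^j)$. Hence it is nilpotent, with range $\{(f,g):f(t)=0\}$. Its left kernel is spanned by the row $v(t)=(1,t,\dots,t^k,0,\dots,0)$.

Put $A_\varepsilon=\mathcal N-\varepsilon I$. We claim that, for small $\varepsilon>0$, no nonzero Hermitian polynomial matrix $X(t)$ of degree less than $2k$ satisfies $\mathrm{He}(XA_\varepsilon)\preceq0$ on $\mathbb R$.

Any such $X$ is positive semi-definite on $\mathbb R$, because $A_\varepsilon(t)$ is Hurwitz. If the claim were false, we could normalize and let $\varepsilon\to0$. This would give a nonzero $X\succeq0$ of degree less than $2k$ with $\mathrm{He}(X\mathcal N)\preceq0$. For fixed $t$ and any vector $\xi$, the norm of $X^{1/2}e^{\theta\mathcal N}\xi$ is then non-increasing in $\theta$. This vector is polynomial in $\theta$, so it is constant, and $X\mathcal N=0$. Therefore $X=X_{11}v^Tv$, which has degree at least $2k$. This contradiction proves the claim.

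Fix such an $\varepsilon$. Among the Hermitian polynomial matrices in $t$ of degree at most $2k$, consider the subspace of all $\mathrm{He}(XA_\varepsilon)$ with $X=X^*$ and $\deg X<2k$. It meets the closed pointed cone of matrices that are positive semi-definite on $\mathbb R$ only in zero. So some functional $\ell$ vanishes on this subspace and is positive on all nonzero elements of the cone.

Extend $\ell$ complex-linearly and put $\Phi=-iA_\varepsilon$. Then (i) holds, and $\ell(\Phi^*X)=\ell(X\Phi)$ for all $X(t)$ of degree less than $2k$. Hence

$$\Lambda\Big(\sum_jX_j(t)z^j\Big)=\mathrm{Re}\ \ell\Big(\sum_jX_j\Phi^j\Big)$$

satisfies (ii) and (iii). ■

For a row $u=\sum_ju_j(t)z^j$ put $\hat u=\sum_ju_j\Phi^j$. This row depends only on $t$ and has degree at most $\deg u$. Also $u-\hat u=w(zI-\Phi)$ with $\deg w<\deg u$. For scalar polynomials $g$, property (ii) therefore gives

$$\Lambda(g\,u^*v)=\Lambda(g\,\hat u^*\hat v)\qquad\text{if }\deg g+\deg u+\deg v\le2k. \tag{15}$$

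Next we pass to real pencils. For real $(t,z)$ write $zI-\Phi=\mathcal R_1+i\mathcal R_2$ with real matrices, and put

$$\mathcal R=\begin{pmatrix}\mathcal R_1&-\mathcal R_2\\ \mathcal R_2&\mathcal R_1\end{pmatrix},\qquad J=\begin{pmatrix}I\\-iI\end{pmatrix}.$$

Then $\mathcal RJ=J(zI-\Phi)$ and $J^*J=2I$. For an affine map $\psi:\mathbb R^n\to\mathbb R^2$ define

$$E(x)=\mathcal R(\psi(0))^{-1}\mathcal R(\psi(x)). \tag{16}$$

This pencil has size $4k+2$, satisfies $E(0)=I$, and is nonsingular on $\mathbb R^n$ by (i). In the variables $(t,z)=\psi(x)$, property (ii) gives

$$\Lambda\big(g\,J^*(\tau E^TE-I)J\big)=-2\Lambda(gI)\qquad\text{if }\deg g\le2k-2. \tag{17}$$

Note that $\Lambda(I)>0$ by (iii).

**Proof of Theorem 5.** Let $d=2k$ and $g_0=1$, and let all $g_j$ be positive at $x^*$. Substitute $x=x^*+\eta(t,z,0,\dots,0)$. Consider the quadratic form $u\mapsto\Lambda(g_ju^*u)$ on the rows $u(t)$ with $\deg g_j+2\deg u\le2k$. As $\eta\to0$ it tends to the positive definite form $g_j(x^*)\Lambda(u^*u)$. Fix $\eta>0$ for which all these forms are positive definite.

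By (15), $\Lambda(J^*FJ)\ge0$ for all $F\in\mathcal C_d$. Define $E$ by (16) with $\psi(x)=(x_1-x_1^*,x_2-x_2^*)/\eta$. Then (17) with $g=1$ excludes (4). ■

The next proof zooms in at a generic point, as Scheiderer does in [15]. We also use Bertini's theorem [12, Théorème 6.3] in the following form. If $f(x_1,x_2,Z)$ is monic in $Z$ and irreducible over $\mathbb C$, then so is $f(a+tb,Z)$ for all $(a,b)$ in a nonempty Zariski open subset of $\mathbb C^2\times\mathbb C^2$.

**Proof of Theorem 6.** By fixing $x_3,\dots,x_n$ we may assume $n=2$. We shrink $\Omega$ to a disc on which the functions in $\mathcal F$ are analytic. They are algebraic over $\mathbb R(x)$; see [3] for both facts.

Let $\zeta$ be a primitive element of the field that they generate over $\mathbb R(x)$. We can take $\zeta$ analytic on $\Omega$, with a monic minimal polynomial $f(x,Z)\in\mathbb R[x][Z]$ of some degree $\nu$. There are a polynomial $h\ne0$ and an integer $\delta$ such that every element of $h\mathcal F$ has the form $\sum_{i<\nu}p_i(x)\zeta^i$ with $\deg p_i\le\delta$.

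The polynomial $f$ is irreducible over $\mathbb C$, since otherwise the real function $\zeta$ would be a root of two coprime conjugate factors. By Bertini's theorem we can choose real affine coordinates, with origin in $\Omega$, such that $h(0)\ne0$ and $f(x_1,0,Z)$ is irreducible. The functions

$$x_1^j\,\zeta(x_1,0)^i,\qquad 0\le j\le\delta,\quad 0\le i<\nu,$$

are then linearly independent. So are their Taylor polynomials of some order $r$. Let $\tilde\zeta(x_1)$ be the Taylor polynomial of $\zeta(x_1,0)$ of order $2r$. Let $w_l(x)$ be the remainder of $Z^l$ modulo $f$, evaluated at $Z=\tilde\zeta(x_1)$. Since $w_l-\tilde\zeta^{\,l}$ is a multiple of $f(x,\tilde\zeta)$,

$$w_l-\tilde\zeta^{\,l}\ \text{ lies in the ideal }(x_1^{2r+1},x_2). \tag{18}$$

Suppose that (14) holds for a pencil of any size, and write $hT=\sum_{i<\nu}T_i\zeta^i$ with $\deg T_i\le\delta$. Multiply (14) by $h^2$ and reduce modulo $f$. The resulting identity has degree less than $\nu$ in $\zeta$, so it remains true with $\tilde\zeta$ in place of $\zeta$:

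$$h^2(\tau E^TE-I)=\sum_{i,j<\nu}w_{i+j}T_i^TT_j. \tag{19}$$

Now choose $k$ with $k>\deg h$, $k\ge\delta+2r\nu$ and $2k\ge2\delta+\deg w_l$ for $l\le2\nu-2$. Apply Lemma 7, and substitute $x_1=\eta t$, $x_2=\eta^{2r+1}z$ with $0<\eta\le1$. Let $|\cdot|$ be the Euclidean norm of coefficients. For rows $u_0(t),\dots,u_{\nu-1}(t)$ of degree at most $\delta$, relation (18) gives

$$\sum_{i,j}\Lambda(w_{i+j}u_i^*u_j)=\Lambda(v^*v)+O(\eta^{2r+1})|u|^2,\qquad v(t)=\sum_i\tilde\zeta(\eta t)^iu_i(t). \tag{20}$$

As polynomials in $x_1$, the rows $u_i(x_1/\eta)$ have joint norm at least $|u|$. By the choice of $r$, the coefficients of $v(x_1/\eta)$ up to order $r$ have norm at least $c_0|u|$, where $c_0>0$ does not depend on $\eta$. Hence $|v|\ge c_0\eta^r|u|$. By (iii), the form (20) is positive definite for small $\eta$. We also have $\Lambda(h^2I)>0$ for small $\eta$.

Fix such an $\eta$, and define $E$ by (16), with $\psi$ the map from the original coordinates to $(t,z)$. Apply $\Lambda(J^*\cdot J)$ to (19). The left side is negative by (17). The right side is non-negative by (15) and (20), used row by row. So (14) is impossible. ■

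The dependence on $m$ in Theorem 1(b) is also necessary. For $N=2$ and even $m$, the bound $m-1$ is attained.

**Proposition 8** *Let $m\ge4$ be even, and let $G$ be the regular $m$-gon inscribed in the unit circle, described by its edge inequalities. Some pencil of size two is nonsingular on $G$ and violates (4) for $d=m-2$.*

**Proof.** Put $r=\cos\frac\pi m/\cos\frac\pi{m-1}>1$ and

$$E(x)=I-\frac1r\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}.$$

This pencil is singular only at the points $x(\theta)=r(\cos\theta,\sin\theta)$, where it annihilates $\xi(\theta)=(\cos\frac\theta2,\sin\frac\theta2)^T$. Hence $\Lambda(F)=\int_0^{2\pi}\xi^TF(x(\theta))\xi\,d\theta$ is negative on $\tau E^TE-I$.

If the row $u$ has degree at most $m/2-2$, then $v(\theta)=u(x(\theta))\xi(\theta)$ involves at most $m-2$ consecutive frequencies. The largest eigenvalue of the corresponding tridiagonal Toeplitz matrix gives

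$$\int\cos(\theta-\theta_0)v^2\,d\theta\le\cos\tfrac\pi{m-1}\int v^2\,d\theta\qquad\text{for every }\theta_0 .$$

Since $g_j(x(\theta))=\cos\frac\pi m-r\cos(\theta-\theta_j)$ for suitable $\theta_j$, the functional $\Lambda$ is non-negative on $\mathcal C_{m-2}$. ■

## 4 Robust LMI problems

We now put $E=I-A\Delta$ and regard $P$ as a quadratic form $P(w,v)$. If (3) holds, then $P$ is negative definite on the subspace $v=Aw$. By Finsler's lemma there are $\tau,\varepsilon>0$ for which $\varepsilon(\tau\|v-Aw\|^2-\|v\|^2)-P(w,v)$ is positive semi-definite. Substituting $w=\Delta(x)v$ gives

$$\varepsilon(\tau E^TE-I)=F_P+T^TT\quad\text{with an affine matrix }T. \tag{21}$$

So for $d\ge2$, feasibility of (2)–(3) implies (4).

**Corollary 9** *(i) Let $G$ and $d$ be as in Theorem 1. For an LFR of size $N$, the relaxation (2)–(3) is feasible if and only if the LFR is well-posed on $G$.*

*(ii) Let $G$ and $d$ be as in Theorem 5. There is an LFR of size $2d+2$, well-posed on $\mathbb R^n$, for which (2)–(3) is infeasible.*

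**Proof.** (i) Necessity follows from (21). Conversely, take $\tau$ from Theorem 1, and use (13) to choose $\beta>0$ with $\beta I-\Delta^T\Delta\in\mathcal C_d$. Then $P(w,v)=\beta\tau\|v-Aw\|^2-\|w\|^2$ satisfies (2). The quadratic form in (3) becomes

$$\beta\tau\|Bu\|^2-\|w\|^2-\gamma\|u\|^2+\|C(y)w+D(y)u\|^2/\gamma ,$$

which is negative definite for any fixed $y$ and large $\gamma$.

(ii) Take $E$ from Theorem 5, and put $A=I$ and $\Delta=I-E$. ■

In (ii) the matrices $B,C,D$ are arbitrary. The choice $B=C=D=I$ gives $L=E^{-1}$. This function has no smaller LFR, because $\det E$ has degree $2d+2$ and divides $\det(I-A\Delta)$ in every representation. So the failure is not caused by a redundant realization.

Theorem 1 also gives an exact test for the worst-case norm. Fix $y$, let $L$ be of size $p\times q$, and define the pencil

$$H_\gamma=\begin{pmatrix}E&0&-B&0\\0&E^T&0&-(C\Delta)^T\\0&B^T&\gamma I&D^T\\C\Delta&0&D&\gamma I\end{pmatrix}.$$

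**Corollary 10** *Let $G$ and $d$ be as in Theorem 1, with $2N+p+q$ in place of $N$. Suppose that the LFR is well-posed on $G$ and that $\gamma>\|L(x^*,y)\|$ for some $x^*\in G$. Then $\sup_{x\in G}\|L(x,y)\|<\gamma$ if and only if $\tau H_\gamma^TH_\gamma-I\in\mathcal C_d$ for some $\tau>0$.*

**Proof.** The Schur complement of $\mathrm{diag}(E,E^T)$ in $H_\gamma$ is $\begin{pmatrix}\gamma I&L^T\\L&\gamma I\end{pmatrix}$, which is positive definite at $x^*$. As $G$ is connected, it is positive definite on $G$ exactly if $H_\gamma$ is nonsingular on $G$. Now apply Theorem 1. ■

Finally we ask whether a better multiplier class could remove the dependence on the size. Let $\Delta(x)=\mathrm{diag}(x_1I_r,\dots,x_nI_r)$. A *size-independent scheme* consists of finitely many fixed real square matrices $P_j$ and $K_j$. For each multiplicity $r$ it admits the multipliers

$$P(Z)=\mathrm{He}\Big(\sum_jP_j\otimes Z_j\Big)\quad\text{with}\quad K(Z)=\mathrm{He}\Big(\sum_jK_j\otimes Z_j\Big)\succeq0,\qquad Z_j\in\mathbb R^{r\times r}.$$

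It is *valid* for $G$ if every admitted multiplier satisfies $F_P\succeq0$ on $G$. Auxiliary variables and linear equations between blocks can be expressed in this form. The definition thus covers $(D,G)$-scalings, the convex hull relaxation [16], the Pólya relaxations of any fixed order [17], and (2) for any fixed $d$.

**Theorem 11** *Let $n\ge2$, and let $G$ have nonempty interior. For every size-independent scheme that is valid for $G$, there are $r$ and $A$ such that $I-A\Delta(x)$ is nonsingular for all $x\in\mathbb R^n$, but no admitted multiplier satisfies (3), whatever $B,C,D,y,\gamma$ are.*

**Proof.** We first factor the scheme, following [7, 15]. Let $\Omega\subset G$ be an open ball, and put $b(x)=\mathrm{col}(x,\mathbf 1)$.

Consider $r=1$. For $x\in\Omega$, the functional $Z\mapsto b(x)^TP(Z)b(x)$ is non-negative on the cone $\{Z:K(Z)\succeq0\}$. Restrict to the span of this cone, and compress $K$ to its range at a relative interior point. The resulting LMI is strictly feasible. SDP duality therefore gives a square matrix $R(x)$ with

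$$b(x)^TP(Z)b(x)=\mathrm{Trace}\big(R(x)^TK(Z)R(x)\big)\quad\text{whenever }K(Z)\succeq0. \tag{22}$$

By semi-algebraic choice [3] we may take $R$ semi-algebraic. Denote its columns by $R_l$.

Now let $r$ be arbitrary and $K(Z)\succeq0$. For each $\xi\in\mathbb R^r$, the numbers $\xi^TZ_j\xi$ are feasible for multiplicity one. Applying (22) to them yields

$$(\mathbf 1\otimes I)^TF_P(x)(\mathbf 1\otimes I)=\sum_l(R_l(x)\otimes I)^TK(Z)(R_l(x)\otimes I). \tag{23}$$

Let $\mathcal F$ be spanned by the affine functions and the entries of $R$. This space does not depend on $r$. Take the pencil $E_0=I-\sum_ix_iA_i$ that Theorem 6 provides for $\mathcal F$, let $r$ be its size, and put $A=\mathbf 1\otimes(A_1\ \cdots\ A_n)$. Then

$$\det(I-A\Delta)=\det E_0,\qquad (I-A\Delta)(\mathbf 1\otimes I)=\mathbf 1\otimes E_0 .$$

If an admitted multiplier satisfied (3), then (21) and (23) would give $\tau E_0^TE_0-I=T^TT$ on $\Omega$ for a matrix $T$ with entries in $\mathcal F$. This contradicts Theorem 6. ■

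The assumption $n\ge2$ cannot be dropped, since $(D,G)$-scalings are lossless on an interval [13].

For two parameters on the disc, the smallest size at which the relaxation of even degree $d$ can miss a well-posed LFR lies between $d+1$ and $2d+2$. We have not closed this gap. On polygons we have shown that linear growth is necessary in $N$ and in $m$ separately, but not that their product is needed.
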